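# ALMOST SURE RATES FOR THE ROBBINS–MONRO METHOD AT DEGENERATE ROOTS OF A TAME GRADIENT

Claude

*Autonomous unpublished manuscript*

Let $M:\mathbb R^d\to\mathbb R^d$ be measurable, and let $a_n>0$ be constants with $\sum a_n=\infty$. The Robbins–Monro method [1] for the equation $M(x)=0$ is the recursion

$$x_{n+1}=x_n-a_n\big(M(x_n)+\xi_n\big),\qquad E(\xi_n\mid \xi_1,\dots,\xi_{n-1})=0,$$

started from a constant $x_1$. P. MAJOR [2] considered $d=1$, $a_n=1/n$ and bounded errors. He proved that if $x_n$ tends to a root $\theta$ with $M'(\theta)>1/2$, then $|x_n-\theta|=O(\sqrt{\log\log n/n})$ almost surely. This is the order of the tail of the series $\sum a_i\xi_i$. For smaller slopes he obtained the exponent of the recursion without errors. The later exact laws of the iterated logarithm [3], [4] also concern an isolated root with a nonsingular derivative.

We ask what remains true when the roots are not isolated, the derivative is singular, or $M$ is discontinuous. We allow all of this, but require $M$ to be a generalized gradient of a tame function, in the following sense.

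- (I) $M(x)\in D(x)$, where $D$ is a locally bounded set-valued map with convex values and closed graph. There is a locally Lipschitz $f:\mathbb R^d\to\mathbb R$ such that along every $C^1$ curve $z(u)$, for almost every $u$,
$$\frac{d}{du}f(z(u))=\langle y,\dot z(u)\rangle\quad\text{for all } y\in D(z(u)).$$
- (II) The restrictions of $f$ and $D$ to every ball are definable in a polynomially bounded o-minimal structure on the real field.
- (III) For every ball $B$ there is a constant $K$ such that $|\xi_n|\le K$ whenever $x_n\in B$.

The reader may take "definable" to mean semialgebraic or globally subanalytic. Conditions (I) and (II) hold for the gradient of any real analytic function. They also hold for the Clarke subdifferential of any locally Lipschitz subanalytic function, and for finite averages of such subdifferentials [5], [6]. A *root* is a point $\theta$ with $0\in D(\theta)$.

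In this setting it is known, under the usual conditions on the steps, that the limit points of a bounded sequence $x_n$ are roots [5], [6]. For analytic $f$ and $a_n=n^{-\gamma}$, convergence of $x_n$ itself was proved by TADIĆ [7] for $\gamma>3/4$ and by DEREICH and KASSING [8] for $\gamma>2/3$; see also [9]. These proofs use the Łojasiewicz inequality, and the resulting bounds on $f(x_n)$ deteriorate with its exponent even in the term due to the errors. For nonsmooth $f$, LAI and SONG [10] proved convergence when there are no errors and the steps are of order $1/n$.

Put $t_n=a_1+\dots+a_{n-1}$. For a closed ball $B$ let $\Omega_B$ be the event that $x_n\in B$ for all $n$.

**THEOREM 1.** *Suppose (I)–(III), and let $B$ be a closed ball. There is a $\nu>0$, depending only on $f$, $D$ and $B$, with the following property. Let $a_n=O(t_n^{-q})$ for some $q>0$. Then there is a constant $L$ such that, almost surely on $\Omega_B$, all limit points of $x_n$ are roots, $f(x_n)$ has a limit $f_\infty$, and for large $n$*

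$$|f(x_n)-f_\infty|\le(\log t_n)^L\big(t_n^{-q}+t_n^{-1-2\nu}\big).\tag{1}$$

*If $q>1$, then moreover $x_n$ converges to a root $\theta$, and for large $n$*

$$|x_n-\theta|\le(\log t_n)^L\big(t_n^{-(q-1)/2}+t_n^{-\nu}\big).\tag{2}$$

For $a_n=n^{-\gamma}$, $\gamma<1$, the first terms in the brackets are of order $n^{-\gamma}$ and $n^{1/2-\gamma}$. These exponents do not depend on $f$ or on the dimension, and they cannot be improved. Bounded sequences converge in the whole range $1/2<\gamma\le1$. For $\gamma=1/2$, every $f$ satisfying (I) and (II) reaches its limiting value at the rate $n^{-1/2}$, up to a power of the logarithm. This is the rate known for convex functions [11]. The limit need not be a minimum [12].

The next theorem gives the exact law of the iterated logarithm in the directions along the limiting level set.

**THEOREM 2.** *Suppose (I)–(III), and let $B$ be a closed ball. There are a number $\gamma_0>1/2$ and finitely many disjoint $C^1$ manifolds in $B$, depending only on $f$, $D$ and $B$, with the following property. Let $a_n=n^{-\gamma}$, $1/2<\gamma\le\gamma_0$. Almost surely on $\Omega_B$, the limit $\theta$ lies on one of these manifolds, and the orthogonal projection $\Pi$ onto its tangent space at $\theta$ satisfies, with a constant $L$,*

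$$\Pi(x_n-\theta)=\Pi\sum_{i\ge n}a_i\xi_i+O\big(n^{1-2\gamma}(\log n)^L\big).\tag{3}$$

*Consequently*

$$\varlimsup\ \frac{n^{\gamma-1/2}}{\sqrt{\log\log n}}\,|\Pi(x_n-\theta)|$$

*is bounded by a constant. It equals $\sqrt{2\|\Pi\Sigma\Pi\|/(2\gamma-1)}$ if the errors are independent and identically distributed with covariance $\Sigma$. If the manifold coincides near $\theta$ with $\{x\in B:f(x)=f(\theta)\}$, the upper limit is the same for $|x_n-\theta|$.*

The proofs rest on an approximate form of the energy identity of a gradient flow,

$$|x(t'')-x(t')|^2\approx(t''-t')\big(f(x(t'))-f(x(t''))\big).$$

We colour $B$ with few colours, so that such a relation is available for suitable pairs of points of the same colour. A path which travels too far, or climbs too high, is then shown to need more colours than there are.

We use four published facts.

**(A)** ([13]) Sets described by first order formulas in definable sets are definable. A point can be chosen definably from each nonempty member of a definable family. Definable sets have finite decompositions into $C^1$ cells. A definable function of one variable is $C^1$ and monotone between finitely many points, and the number of these points is bounded in a definable family.

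**(B)** ([14]) For a definable family of subsets of $\mathbb R^d$ there are $k$ and $C$ such that every member is a union of at most $k$ pieces, in each of which any two points $p_0,p_1$ are joined by a path of length at most $C|p_1-p_0|$. By definable triviality [13], they can then be joined inside the member by a continuous path which stays within $C|p_1-p_0|$ of $p_0$ and belongs to one fixed definable family.

**(C)** ([13]) If $g(u,w)$ is definable, then for each $w$ either $g(u,w)=0$ for small $u>0$, or $g(u,w)\sim c(w)u^{r}$ as $u\downarrow0$, with $c(w)\ne0$. The exponent $r$ belongs to a finite set independent of $w$. By (A) and l'Hospital's rule, $u|\partial_ug|\le C|g|$ for small $u$, with $C$ independent of $w$. Also $u\,\partial_ug\to0$ if $g$ is bounded.

**(D)** (FEFFERMAN and SHVARTSMAN [15]) Let a nonempty compact convex set $F(x)\subset\mathbb R^d$ be given at each point of a metric space. If $F$ has a $\lambda$-Lipschitz selection on every set of at most $m=2^d$ points, then it has a $C_d\lambda$-Lipschitz selection on the whole space.

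From now on $B$ is fixed. The letter $C$ denotes constants whose value may change. They never depend on the small parameter $h$, and we write $\ell=\log(1/h)$. A map $v:B\to\mathbb R^d$ is a *field of type* $(s,\eta,\delta,b)$ if it is $\delta$-Lipschitz and

$$|\langle y,v(x)\rangle-b|\le\delta\eta\qquad\text{whenever } x\in B,\ |f(x)-s|\le2\eta,\ y\in D(x).$$

Lipschitz fields along which a function has a controlled derivative come from the theory of Lipschitz stratifications of MOSTOWSKI and PARUSIŃSKI [16], which also underlies [10]. We obtain ours from (D).

**LEMMA 1.** *There is an integer $k$ such that, for $0<h,\delta\le1/2$, the ball $B$ can be coloured with at most $(C\ell/\delta)^C$ colours in the following way. Let $\eta\ge h$, and let $k+1$ points of one colour satisfy $|f-s|\le\eta$. Then two of them, $p_0$ and $p_1$, taken in either order, admit a field $v$ of type $(s,\eta,\delta,f(p_1)-f(p_0))$ with*

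$$|v(p_0)-(p_1-p_0)|\le\delta\big(|p_1-p_0|+h\big).\tag{4}$$

**PROOF.** Let $p\in B$, $Z=(z_1,\dots,z_m)\in B^m$ and $(e,b)\in\mathbb R^d\times\mathbb R$. Let $N_{p,Z}(e,b)$ be the least $\lambda\ge0$ for which there are vectors $v_1,\dots,v_m$ with

$$\begin{aligned}|v_i-v_j|&\le\lambda(|z_i-z_j|+h),\qquad |v_i-e|\le\lambda(|z_i-p|+h),\\ |\langle y,v_i\rangle-b|&\le\lambda(|f(z_i)-f(p)|+h)\quad\text{for all }y\in D(z_i).\end{aligned}\tag{5}$$

This is a seminorm in $(e,b)$. Taking $v_i=e$ shows that it is at most $C|(e,b)|/h$.

For fixed $p$ and $h$, the linear forms dominated by at least one of the $N_{p,Z}$ make up a bounded set. Choose from this set a basis of its span whose determinant is, in absolute value, at least half the supremum. By Cramer's rule every form in the set has coefficients of modulus at most 2 in this basis. A seminorm is the maximum of the forms it dominates. Hence there are tuples $Z^0,\dots,Z^d$ such that

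$$N_{p,Z}\le2(d+1)\max_l N_{p,Z^l}\qquad\text{for every }Z\in B^m.\tag{6}$$

By (A) we can take $Z^l=(z^l_1,\dots,z^l_m)$ to be definable functions of $(p,h)$.

Let $\Phi$ be the finite list of functions of $(p,h)$ consisting of the coordinates of $z_i^l-z_j^l$, the coordinates of $z_i^l-p$, and the differences $f(z_i^l)-f(p)$. They are uniformly bounded. Put

$$\psi(u)=\int_0^u\frac{dw}{|w|+h},$$

and let the colour of $p$ be the list of integers $\lfloor\psi(\varphi(p,h))/\delta\rfloor$, $\varphi\in\Phi$. There are at most $(C\ell/\delta)^C$ colours.

A colour class is described by confining each $\varphi$ to an interval. Its intersection with $\{|f-s|\le\eta\}$ therefore belongs to one fixed definable family, whose parameters are $h,s,\eta$ and the endpoints of the intervals. Take $k$ from (B) for this family. Two of the given points are then joined in this intersection by a path $p(u)$, $0\le u\le1$, as in (B). Write $\varphi(u)=\varphi(p(u),h)$ and

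$$\lambda(u)=\sum_{\varphi\in\Phi}\frac{|\dot\varphi(u)|}{|\varphi(u)|+h}.$$

Each $\psi(\varphi(u))$ stays in an interval of length $\delta$ and has a bounded number of intervals of monotonicity. Thus $\int_0^1\lambda(u)\,du\le C\delta$.

Take $e=\dot p(u)$ and $b=\frac d{du}f(p(u))$. By (I), for almost every $u$ the vectors $v_i=\frac d{du}z_i^l(p(u),h)$ solve (5) for the tuple $Z^l$, with $\lambda=\lambda(u)$.

Now let $Z$ be any tuple, not depending on $u$. By (6), the system (5) for $Z$ has a solution $v_i(u)$ with $\lambda=2(d+1)\lambda(u)$. Choose it definably and integrate over $u$. The functions $p(u)$ and $f(p(u))$ are continuous and definable, hence absolutely continuous. So we obtain vectors $v_i$ with

$$\begin{aligned}|v_i-v_j|&\le C\delta(|z_i-z_j|+h),\\ |v_i-(p_1-p_0)|&\le C\delta(|z_i-p_0|+|p_1-p_0|+h),\\ |\langle y,v_i\rangle-(f(p_1)-f(p_0))|&\le C\delta(|f(z_i)-s|+\eta),\qquad y\in D(z_i).\end{aligned}$$

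The last two lines say that $v_i$ belongs to a compact convex set $F(z_i)$. Apply (D) to $B$ with the metric which equals $|z-z'|+h$ for $z\ne z'$. We get a selection $w$ of $F$ with $|w(z)-w(z')|\le C_0\delta(|z-z'|+h)$.

Replace each coordinate $w^j$ by $\inf_{z'}\big(w^j(z')+C_0\delta|z-z'|\big)$. The resulting field is $C\delta$-Lipschitz and differs from $w$ by at most $C\delta h$. Since $D$ is bounded on $B$, it has the required properties with $C\delta$ in place of $\delta$. Starting with $\delta/C$ proves the lemma.

**LEMMA 2.** *There are a finite nonempty set $S\subset\mathbb R$ and a number $0<\kappa<1/2$ with the following property. For $s\in f(B)\setminus S$ and $\sigma=\operatorname{dist}(s,S)$, there is a $(C/\sigma)$-Lipschitz map $w:B\to\mathbb R^d$ such that*

$$|w(x)|\le C\sigma^{\kappa-1},\qquad|\langle y,w(x)\rangle-1|\le C\,\frac{|f(x)-s|}{\sigma}\qquad(x\in B,\ y\in D(x)).$$

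**PROOF.** For $0<\rho\le1$ and $Z\in B^m$, let $\Lambda(s,\rho,Z)\in[0,\infty]$ be the infimum of those $\lambda$ for which the system

$$|w_i|\le\lambda\rho,\qquad|w_i-w_j|\le\lambda|z_i-z_j|,\qquad|\langle y,w_i\rangle-1|\le\lambda|f(z_i)-s|\quad(y\in D(z_i))$$

is solvable. Put $\Lambda(s,\rho)=\sup_Z\Lambda(s,\rho,Z)$.

Fix $s_0$. For $s\ne s_0$ choose a definable $Z(s,\rho)$ with

$$\Lambda(s,\rho,Z(s,\rho))\ge\min\big(\tfrac12\Lambda(s,\rho),\,|s-s_0|^{-2}\big).$$

Take $w_i=\partial_sz_i(s,\rho)$. By (I) and (A), $\langle y,w_i\rangle-1=\partial_s(f(z_i)-s)$ for $s\neq s_0$ near $s_0$. Apply (C), on both sides of $s_0$, to $f(z_i)-s$, to the coordinates of $z_i-z_j$, and to the bounded coordinates of $z_i$. It shows that the $w_i$ solve the system with $\lambda=C/|s-s_0|$ when $s$ is close enough to $s_0$. By the choice of $Z(s,\rho)$,

$$\Lambda(s,\rho)\le\frac{2C}{|s-s_0|}\qquad\text{for }0<|s-s_0|<\varepsilon(\rho).\tag{7}$$

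Here $C$ does not depend on $\rho$, and $\varepsilon(\rho)>0$ can be taken definable.

Since $s_0$ was arbitrary, the definable function $\Lambda(\cdot,1)$ is finite and continuous outside a finite set $S$, which we take nonempty. By (C) there is a $\kappa\in(0,1/2)$ such that $\varepsilon(\rho)>\rho^{1/\kappa}$ for small $\rho$ and every $s_0\in S$.

Now (7) gives $\Lambda(s,\sigma^\kappa)\le C/\sigma$ for small $\sigma$. For the remaining $s\in f(B)$, the number $\sigma$ lies between two positive constants and $\Lambda(s,1)\le C$. In both cases (D) gives the required map, and the lemma is proved.

We now turn to the process. Let $x(t)$ be the piecewise linear path with $x(t_n)=x_n$. For $t_n\le t<t_{n+1}$ put $\bar x(t)=x_n$ and $\xi(t)=\xi_n$, so that

$$\dot x+M(\bar x)+\xi=0.\tag{8}$$

On $\Omega_B$ the path stays in $B$ and has bounded speed.

Fix $A>0$. In Lemmas 3–6, $h$ is sufficiently small, and $W$ is a deterministic time interval of length at most $h^{-A}$ such that $a_n\le h$ whenever $[t_n,t_{n+1}]$ meets $W$.

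For an interval $I\subset W$ let $r(I)$ be the diameter of $x(I)$, and put $\xi(I)=\int_I\xi\,dt$. Bisect $I$ repeatedly until the pieces have length at most $h$. Let $Q(I)$ be the sum of $r(J)^2$ over all the intervals $J$ that occur, including $I$. They form at most $C\ell$ generations.

**LEMMA 3.** *On $\Omega_B$, outside an event of probability at most $h$, the following holds for all $I=[t',t'']\subset W$. First,*

$$|\xi(I)|\le C\sqrt{h\ell|I|}.\tag{9}$$

*Second, let $h\le\delta\le1$ and $h\ell\le\eta\le1/h$, and suppose that $|f(x(t))-s|\le\eta$ on $I$. Let $v$ be any field of type $(s,\eta,\delta,b)$ such that $e=v(x(t'))$ satisfies $|e|\le1/h$. Then*

$$\big|\langle e,\,x(t'')-x(t')+\xi(I)\rangle+b|I|\big|\le C\delta\big(\eta|I|+Q(I)\big).\tag{10}$$

**PROOF.** The field $v$ may depend on the whole path, so we first replace it by a member of a small deterministic family.

Consider the data $(s,\eta,\delta,b,p,e)$, with $\eta,\delta,e$ in the stated ranges, for which $p\in B$, $|f(p)-s|\le\eta$, and some field of type $(s,\eta,\delta,b)$ takes the value $e$ at $p$. All coordinates of such data are $O(1/h)$. Divide the space of data into cubes of side $h^3$. In each cube containing such data, fix one set $(\tilde s,\tilde\eta,\tilde\delta,\tilde b,\tilde p,\tilde e)$ and a corresponding field $\tilde v$.

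Let $\mathcal G$ consist of the coordinate unit vectors and of the functions $(\tilde v-\tilde e)\mathbf 1\{|\tilde v-\tilde e|\le2^j\}$ with $h^2\le2^j\le1/h$, all set equal to zero outside $B$. It has at most $h^{-C}$ members.

For $g\in\mathcal G$ and a deterministic interval $J\subset W$,

$$\int_J\langle g(\bar x),\xi\rangle\,dt=\sum_n c_n\langle g(x_n),\xi_n\rangle,\qquad\sum_n c_n^2\le h|J|,$$

with deterministic $c_n$. By Azuma's inequality, outside an event of probability at most $h$,

$$\Big|\int_J\langle g(\bar x),\xi\rangle\,dt\Big|\le C\sup|g|\,\min\big(|J|,\sqrt{h\ell|J|}\big)\tag{11}$$

for all $g\in\mathcal G$ and all $J\subset W$ with endpoints in $h\mathbb Z$. The integrand is bounded by $K\sup|g|$, so (11) extends to all $J\subset W$. This proves (9).

Given $I$ and $v$, take $p=x(t')$ and the field $\tilde v$ of the corresponding cube. It is $2\delta$-Lipschitz, and $|\tilde v(p)-e|+|\tilde e-e|\le Ch^3$. Multiply (8) by $\tilde v(\bar x)$ and integrate over $I$. We estimate the three terms.

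On $I$ we have $|f(\bar x)-\tilde s|\le\eta+Ch\le2\tilde\eta$. Therefore

$$\int_I\langle\tilde v(\bar x),M(\bar x)\rangle\,dt=b|I|+O(\delta\eta|I|).$$

Next, $|\tilde v(\bar x)-\tilde e|\le C\delta(r(I)+h)$ on $I$. By (11) and the inequality $h\ell\le\eta$,

$$\int_I\langle\tilde v(\bar x),\xi\rangle\,dt=\langle\tilde e,\xi(I)\rangle+O\big(\delta(r(I)^2+\eta|I|)\big).$$

Finally, as in Young's integration theory, consider the left Riemann sums of $\int\langle\tilde v(x),dx\rangle$ over the successive bisections of $I$. The first sum is $\langle\tilde v(p),x(t'')-x(t')\rangle$. Bisecting $J$ changes the sum by at most $2\delta r(J)^2$. The last sum differs from $\int_I\langle\tilde v(\bar x),\dot x\rangle dt$ by at most $C\delta h|I|$. Hence

$$\int_I\langle\tilde v(\bar x),\dot x\rangle\,dt=\langle\tilde v(p),x(t'')-x(t')\rangle+O\big(\delta(Q(I)+h|I|)\big).$$

Replacing $\tilde v(p)$ and $\tilde e$ by $e$ costs at most $Ch^3|I|\le C\delta\eta|I|$. The three integrals add up to zero, which proves (10).

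In Lemmas 4–6 we consider a path in $\Omega_B$ for which the conclusions of Lemma 3 hold.

**LEMMA 4.** *There is a number $P=\ell^C$ such that $Q(I)\le P\eta|I|$ whenever $I\subset W$, $\eta\ge h\ell$, and the oscillation of $f(x(t))$ on $I$ is at most $\eta$.*

**PROOF.** Fix such an interval $I_0$. We may suppose $\eta\le1/h$. Use the colouring of Lemma 1 with $\delta=c/\ell$, where $c$ is a small constant chosen below.

Let $\alpha_j$ be the supremum of $r(I)^2/(\eta|I|)$ over the intervals $I\subset I_0$ on which the path takes fewer than $2^j$ colours. It is finite because the speed is bounded. Put $\alpha_0=0$. We claim that

$$\alpha_j\le\max(C,\,32k^2\alpha_{j-1}).\tag{12}$$

Suppose $\alpha_j>0$. Take an $I$ with fewer than $2^j$ colours for which $r=r(I)$ satisfies $r^2\ge\alpha_j\eta|I|/2$. If $r\le h$, then $r^2\le Ch|I|$ and $\alpha_j\le C$. So let $r>h$.

The projection of $x(I)$ on a suitable line covers a segment of length $r$. Cut this segment into $4k$ equal parts and keep every second one. We obtain $2k$ intervals $J\subset I$ with $r(J)\ge r/4k$, whose images are at mutual distances at least $r/4k$.

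*First case: no colour occurs on more than $k$ of these intervals.* Then one of them, $J$, carries at most half as many colours as $I$. Hence $(r/4k)^2\le\alpha_{j-1}\eta|J|$, and $\alpha_j\le32k^2\alpha_{j-1}$.

*Second case: some colour occurs on $k+1$ of them.*,Lemma 1 gives points $p_0=x(t')$ and $p_1=x(t'')$ with $I'=[t',t'']\subset I$ and $|p_1-p_0|\ge r/4k$. It also gives a field $v$ of type $(s,\eta,\delta,b)$, where $s$ is a value of $f$ on $x(I)$ and $|b|\le\eta$. By (4), the vector $e=v(p_0)$ satisfies

$$|e|\le3r,\qquad\langle e,p_1-p_0\rangle\ge\frac{r^2}{16k^2}-2\delta r^2.$$

Every subinterval of $I$ has fewer than $2^j$ colours. Thus $Q(I')\le C\ell\alpha_j\eta|I|\le C\ell r^2$. Applying (9) and (10) to $I'$, we get

$$\frac{r^2}{16k^2}\le Cc\,r^2+Cr\sqrt{\eta|I|}+C\eta|I|,$$

with $C$ independent of $c$ and $j$. If $c$ is small enough, then $r^2\le C\eta|I|$, so $\alpha_j\le C$. This proves (12).

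There are at most $\ell^C$ colours altogether. Hence $O(\log\ell)$ applications of (12) give $r(I)^2\le\ell^C\eta|I|$ for all $I\subset I_0$. Summing over the bisections proves the lemma.

**LEMMA 5.** *There is a number $H=\ell^Ch$ such that $f(x(t''))\le f(x(t'))+H$ for all $t'<t''$ in $W$.*

**PROOF.** Call an interval an *ascent of height* $\eta$ if on it $f(x(t))$ is smallest at the left endpoint and largest at the right endpoint, and these two values differ by $\eta$. If $f(x(t''))-f(x(t'))=\eta>0$, then $[t',t'']$ contains an ascent of height $\eta$.

Use the colouring of Lemma 1 with $\delta=c/P$. Let $I$ be an ascent of height $\eta\ge C_1Ph\ell$, where $c$ is small and $C_1$ is large. Cut its range of values into $4k$ equal parts and keep every second one. For each part kept, take the first time at which its top is reached, and the last earlier time at its bottom. This gives $2k$ ascents of height $\eta/4k$, the higher ones occurring later.

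Suppose that some colour occurs on $k+1$ of them. Lemma 1 gives $p_0=x(t')$, $p_1=x(t'')$ with $I'=[t',t'']\subset I$, and a field $v$ of type $(s,\eta,\delta,b)$, where $s$ is a value of $f$ on $x(I)$ and

$$b=f(p_1)-f(p_0)\ge\eta/4k.$$

As $f$ is Lipschitz on $B$, we have $|p_1-p_0|\ge h$. By (4) and Lemma 4, the vector $e=v(p_0)$ therefore satisfies

$$\langle e,p_1-p_0\rangle\ge0,\qquad|e|\le2r(I')\le2\sqrt{P\eta|I'|}.$$

Apply (9), (10) and Lemma 4 to $I'$, and divide by $|I'|$. We obtain

$$\frac{\eta}{4k}\le C\sqrt{P\eta h\ell}+Cc\,\eta\le C\big(C_1^{-1/2}+c\big)\eta.$$

This is false for suitable $c$ and $C_1$.

So every ascent of height $\eta\ge C_1Ph\ell$ contains an ascent of height $\eta/4k$ with at most half as many colours. There are at most $\ell^C$ colours, so this halving can be repeated only $O(\log\ell)$ times. The lemma follows.

**LEMMA 6.** *There is a constant $C_2$ such that, if $\sigma_0\ge\ell^{C_2}h$ and $\operatorname{dist}(f(x(t)),S)\ge\sigma_0$ throughout an interval $I_0\subset W$, then $|I_0|\le CP\sigma_0^{2\kappa-1}$.*

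**PROOF.** Let $t'\in I_0$, and put $s=f(x(t'))$, $\sigma=\operatorname{dist}(s,S)$ and $\eta=c\sigma/P$, with $c$ small. For large $C_2$ we have $\eta>H+h\ell$.

With $w$ from Lemma 2, the field $v=\eta w$ is of type $(s,\eta,Cc/P,\eta)$. The vector $e=v(x(t'))$ satisfies $|e|\le C\eta\sigma^{\kappa-1}$.

Let $I=[t',t'']$ be the longest interval in $I_0$, starting at $t'$, on which $|f(x(t))-s|\le\eta$. By (9), (10) and Lemma 4,

$$\eta|I|\le C|e|\sqrt{P\eta|I|}+Cc\,\eta|I|.$$

For small $c$ this gives

$$|I|\le CP\eta\sigma^{2\kappa-2}\le CP\int_{s-\eta}^s\operatorname{dist}(u,S)^{2\kappa-2}\,du.$$

Unless $t''$ is the end of $I_0$, Lemma 5 forces $f(x(t''))=s-\eta$.

Start at the left endpoint of $I_0$ and repeat this step. The ranges of integration do not overlap, and they stay at distance at least $\sigma_0/2$ from $S$. As $f$ is bounded on $B$, the end of $I_0$ is reached in finitely many steps. Since $\kappa<1/2$, the integrals add up to at most $C\sigma_0^{2\kappa-1}$, which proves the lemma.

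**PROOF of Theorem 1.** Define $\nu$ by $1+2\nu=1/(1-2\kappa)$. For $T=2^j$ take

$$W=[T/2,4T],\qquad h=CT^{-q},\qquad A=2/q.$$

These are admissible for large $T$. By the Borel–Cantelli lemma, almost surely on $\Omega_B$, Lemmas 3–6 apply for all large $T$.

Summing the bounds of Lemma 5 over $T,2T,4T,\dots$, we find

$$f(x(t''))\le f(x(t'))+(\log T)^CT^{-q}\qquad\text{for all }t''>t'\ge T/2.\tag{13}$$

The bounded function $f(x(t))$ therefore has a limit $f_\infty$, and

$$f(x(t))\ge f_\infty-(\log T)^CT^{-q}\qquad(t\ge T).$$

Put $\sigma_0=(\log T)^{C}(T^{-q}+T^{-1-2\nu})$, with $C$ so large that Lemma 6 applies and its bound is less than $T/2$. Then $[T/2,T]$ contains a time at which $f(x(t))$ is within $\sigma_0$ of $S$. Since $\sigma_0\to0$, it follows that $f_\infty\in S$, and for large $T$ the nearest point of $S$ is $f_\infty$. Using (13) from this time on, we get

$$|f(x(t))-f_\infty|\le\eta_T:=(\log T)^C\big(T^{-q}+T^{-1-2\nu}\big)\qquad(t\ge T).\tag{14}$$

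This proves (1). We may suppose $\eta_T\ge h\ell$. By Lemma 4 and (9),

$$Q(I)+|\xi(I)|^2\le(\log T)^C\eta_T|I|\qquad(I\subset[T,4T]).\tag{15}$$

Let $x_n\to x^*$ along a subsequence, and take $I=[t_n,t_n+1]$. By (15), $r(I)\to0$ and $\xi(I)\to0$. Hence $\int_IM(\bar x)\,dt\to0$ by (8). As $D$ is locally bounded, convex valued and has closed graph, the distance of this integral from $D(x^*)$ tends to zero. So $x^*$ is a root.

Finally, (15) gives

$$r([T,2T])\le(\log T)^C\big(T^{-(q-1)/2}+T^{-\nu}\big).$$

If $q>1$, summation over $T,2T,4T,\dots$ proves the convergence of $x_n$ and the bound (2). Theorem 1 is proved.

For $a_n=n^{-\gamma}$ with $\gamma<1$ we have $t_n\asymp n^{1-\gamma}$ and $q=\gamma/(1-\gamma)$. For $\gamma=1$ every $q$ is allowed. This gives the following.

**COROLLARY.** *Suppose (I)–(III), let $a_n=n^{-\gamma}$, $0<\gamma\le1$, and put $\gamma_1=(1+2\nu)/(2+2\nu)$, so that $1/2<\gamma_1<1$. Almost surely on $\Omega_B$, the sequence $x_n$ converges to a root $\theta$ if $\gamma>1/2$, and with a constant $L$*

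$$f(x_n)-f_\infty=O\big(n^{-\gamma}(\log n)^L\big)\quad\text{if }\gamma\le\gamma_1,$$

$$x_n-\theta=O\big(n^{1/2-\gamma}(\log n)^L\big)\quad\text{if }\tfrac12<\gamma\le\gamma_1.$$

*Remark.* Let $f(x)=|x^{(1)}|+\max(|x^{(2)}|-1,0)$ on $\mathbb R^2$. Let $M$ be its gradient, a partial derivative being set to zero where it does not exist. Let the coordinates of the errors be independent and equal to $\pm1/2$ with equal probabilities. Then $x_n$ is bounded and $f_\infty=0$.

The first coordinate moves by at least $a_n/2$ at each step. Hence $\max(f(x_n),f(x_{n+1}))\ge a_n/4$, and the exponent $\gamma$ is exact.

If $x_n$ converges, the second coordinate of $M(x_n)$ is eventually nonnegative or eventually nonpositive. For $\gamma\le1/2$ this makes convergence almost surely impossible, since the partial sums of $\sum a_i\xi_i^{(2)}$ are unbounded in both directions. For $\gamma>1/2$ it shows that $x_n^{(2)}-\theta^{(2)}$ stays on one side of $\sum_{i\ge n}a_i\xi_i^{(2)}$. By [17], $|x_n-\theta|$ then exceeds a constant multiple of $n^{1/2-\gamma}\sqrt{\log\log n}$ infinitely often.

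The terms with $\nu$ are needed too. For $f(x)=|x|^r/r$, $r>2$, with no errors and a small $x_1>0$, we have $x_n\asymp t_n^{-1/(r-2)}$.

For Theorem 2 we need fields tangent to a level set. For subanalytic functions, statements of this kind go back to [16].

**LEMMA 7.** *For every $s$, the set $\{x\in B:f(x)=s\}$ has a finite partition into $C^1$ manifolds with the following property. If $e$ is tangent to one of them at $p$, then there are a Lipschitz map $v:B\to\mathbb R^d$ and a finite $\lambda$ such that*

$$v(p)=e,\qquad|\langle y,v(x)\rangle|\le\lambda|f(x)-s|\quad(x\in B,\ y\in D(x)).$$

**PROOF.** For $p$ in the level set, let $\Lambda(p,e,Z)\in[0,\infty]$ be the infimum of those $\lambda$ for which (5) is solvable with $h=0$ and $b=0$. Put $\Lambda(p,e)=\sup_Z\Lambda(p,e,Z)$. By (D), the required field exists when $\Lambda(p,e)<\infty$. For fixed $p$, the vectors $e$ with this property form a linear space.

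Let $p(u)$ be a definable $C^1$ curve in the level set, and fix $u_0$. Choose a definable $Z(u)$ with

$$\Lambda(p(u),\dot p(u),Z(u))\ge\min\big(\tfrac12\Lambda(p(u),\dot p(u)),\,|u-u_0|^{-2}\big).$$

As in Lemma 2, the vectors $v_i=\dot z_i(u)$ show that the left side is at most $C/|u-u_0|$ for $u\ne u_0$ near $u_0$. Hence the definable set of $u$ with $\Lambda(p(u),\dot p(u))=\infty$ is finite.

Decompose the level set into $C^1$ cells. On a cell of positive dimension, consider the points where $\Lambda$ is infinite for a given coordinate vector field. They meet every corresponding coordinate line in a finite set, so they form a set of smaller dimension. Remove the closures of these sets, one for each coordinate. What remains of the cell has the required property. Induction on the dimension of the removed part completes the proof.

**PROOF of Theorem 2.** Take the manifolds of Lemma 7 for all $s\in S$. Since $f(\theta)=f_\infty\in S$, the limit lies on one of them.

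By the Łojasiewicz inequality [13] there is a $\mu\in(0,1]$ such that

$$\operatorname{dist}\big(x,\,B\cap f^{-1}(s)\big)\le C|f(x)-s|^\mu\qquad(x\in B,\ s\in S\cap f(B)).\tag{16}$$

Put $\gamma_0=\min(\gamma_1,(1+\mu)/2)$. Then $1<q\le1+2\nu$, so in (14) we may take $\eta_T=(\log T)^CT^{-q}$.

Fix a path to which the proof of Theorem 1 applies, and let $e_0$ be a tangent vector at $\theta$. Multiply $e_0$ and its field $v$ from Lemma 7 by a small positive number. Then $v$ is of type $(f_\infty,\eta,1,0)$ for every $\eta>0$. Lemma 3 holds for all fields simultaneously, so it applies to $v$ although $v$ depends on the path.

Let $I=[T,2T]$, $e=v(x(T))$ and $\Delta_T=x(2T)-x(T)+\xi(I)$. By (10), (14) and (15),

$$|\langle e,\Delta_T\rangle|\le(\log T)^CT^{1-q}.$$

We have $|e-e_0|\le|x(T)-\theta|$. Both $|x(T)-\theta|$ and $|\Delta_T|$ are at most $(\log T)^CT^{(1-q)/2}$. So the same bound holds with $e_0$ in place of $e$. The argument applies equally to any subinterval of $[T,2T]$.

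The series $\sum a_i\xi_i$ converges almost surely on $\Omega_B$. Adding the bounds over the intervals which make up $[t_n,\infty)$, we obtain

$$\Big\langle e_0,\ \theta-x_n+\sum_{i\ge n}a_i\xi_i\Big\rangle=O\big((\log n)^Ct_n^{1-q}\big).$$

Here $t_n^{1-q}\asymp n^{1-2\gamma}$. Letting $e_0$ run through a basis of the tangent space proves (3).

The remainder in (3) is $o(n^{1/2-\gamma})$. Put

$$U_n=\frac{n^{\gamma-1/2}}{\sqrt{\log\log n}}\sum_{i\ge n}a_i\xi_i.$$

As in Lemma 1 of [2], apply the maximal form of Azuma's inequality to the series $\sum_{i\ge2^j}a_i\xi_i\mathbf 1\{x_i\in B\}$. Its partial sums exceed $C2^{j(1/2-\gamma)}\sqrt{\log j}$ in norm with probability at most $j^{-2}$. Thus $\varlimsup|U_n|\le C$ almost surely on $\Omega_B$.

For independent, identically distributed bounded errors, the law of the iterated logarithm for tails of series [17] states that almost surely

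$$\varlimsup\,\langle e,U_n\rangle=\sqrt{2\langle e,\Sigma e\rangle/(2\gamma-1)}.$$

Since $U_n$ is bounded, this holds for all $e$ simultaneously. Taking the supremum over the unit ball of the range of $\Pi$ gives the stated constant.

Suppose finally that near $\theta$ the manifold is the whole level set in $B$. By (16) and the Corollary, the distance of $x_n$ from it is $O(n^{-\mu\gamma}(\log n)^C)$. This is $o(n^{1/2-\gamma})$, because $\gamma-1/2\le\mu/2<\mu\gamma$. The manifold is $C^1$, so

$$|x_n-\theta-\Pi(x_n-\theta)|=o(|x_n-\theta|)+o(n^{1/2-\gamma}).$$

Hence $\Pi$ may be omitted from the upper limit, and Theorem 2 is proved.

*Remark.* We have not proved that $(\log n)^L$ can be replaced by $\sqrt{\log\log n}$ in all directions at a singular point of the level set. Nor have we identified the best value of $\nu$.
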